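# Square the Rank, Drop the Dimension: Near-Optimal Federated Zeroth-Order Optimization of Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalar-only communication makes the cost of one federated round independent of the model dimension $d$, but the number of rounds still grows with the curvature of the loss. Hessian-informed zeroth-order (ZO) methods aim to replace both $d$ and the smoothness constant $L$ by a *whitening rank* $\zeta$. Their analysis assumes that a good Hessian approximation has been learned. For weakly convex losses, we remove this assumption and determine the resulting cost.

Suppose that every Hessian of the global loss has eigenvalues $a_i\ge-\lambda/2$ with $\sum_i|a_i|/(|a_i|+\lambda)\le\zeta$. The eigenvectors are unknown and may change from point to point. Given loss values of inverse-polynomial accuracy, our method **SeedCut** finds an $\epsilon$-stationary point, in the proximal sense, with $\tilde O(\zeta^2(1+\lambda\Delta/\epsilon^2))$ scalars per client, where $\Delta$ is the initial gap. The bound is free of $d$, and $L$ or a gradient bound enters only through logarithms. Conversely, when $\zeta$ is at least polylogarithmic and gradients may be polynomially large, every randomized ZO method needs $\tilde\Omega(\zeta^2\lambda\Delta/\epsilon^2)$ evaluations. In this regime the optimal dependence on the whitening rank is therefore quadratic.

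## 1 Introduction

A client that shares random seeds with the server can describe a ZO update by a few scalars. DeComFL (Li et al., 2025) uses this fact to train large models without transmitting any $d$-dimensional vector. Its total communication is then set by the number of steps. Even when the Hessian has low effective rank, the guarantee for such isotropic steps scales with the trace norm of the Hessian, and so at least linearly with $L$.

HiSo (Li et al., 2026) proposes to remove this dependence by drawing perturbations from $\mathcal N(0,H^{-1})$ for a learned matrix $H$. If $\Sigma$ bounds the Hessian, the relevant variance becomes $\zeta=\operatorname{Tr}(H^{-1/2}\Sigma H^{-1/2})$. For $H\approx\Sigma+\lambda I$, this quantity counts the eigenvalues above $\lambda$, however large they are. The resulting rate is conditional on $H$ being *well-approximated*, a property that is assumed rather than proved. It is also unclear that any method could acquire such an $H$, because even one eigenvector has $d$ coordinates and the eigenvectors move during training.

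> **Q:** *If we know only that each Hessian has whitening rank at most $\zeta$, can loss values alone give a non-convex rate free of $d$ and, up to logarithms, of $L$? What is the best such rate?*

We answer both questions for weakly convex losses. Write $n=\max\{1,\lambda\Delta/\epsilon^2\}$.

- **Upper bound.** With full participation and inverse-polynomially accurate losses, SeedCut reaches proximal $\epsilon$-stationarity in $\tilde O(\zeta n)$ rounds of $\tilde O(\zeta)$ scalars each (Theorem 1). It needs no dominating matrix, no continuity modulus for the Hessian and no bound on heterogeneity.
- **Lower bound.** For Lipschitz losses with a polynomially large gradient bound, and $\zeta\gtrsim\log^2 n$, every randomized ZO method needs $\tilde\Omega(\zeta^2n)$ evaluations (Theorem 2). A known ideal preconditioner needs only $O(\zeta n)$ on a convex quadratic. On our class, the extra factor $\zeta$ cannot be amortized over the run.
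- **Structure.** The restriction of the loss to $\tilde O(\zeta)$ Gaussian directions is approximately convex, with an error free of $d$ and logarithmic in $L$ (Lemma 4). It also contains a point nearly as good as a damped proximal step (Lemma 5).

## 2 Related Work

**Zeroth-order optimization under low effective rank.** Malladi et al. (2023) and Zhang et al. (2024) obtain dimension-free rates when one matrix dominates the Hessian locally or globally. Yue et al. (2023) use pointwise spectral conditions, but their bounds for non-quadratic losses keep a term linear in $d$. The closest upper bound is due to Akiyama (2026). It uses $O(T\Delta/\epsilon^2)$ evaluations to make the gradient small when the Hessian has trace norm at most $T$ at every point. For an $L$-smooth loss in our class, $T$ can be of order $\zeta L$. Our count is smaller once $L/\lambda\gg\zeta$, and it stays finite without any bound on $L$. Lemma 2 below is an exponential-moment counterpart of Gaussian estimates in that paper.

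**Fixed pools of seeds and random subspaces.** FedKSeed (Qin et al., 2024) reuses a finite pool of seeds. Lacotte and Pilanci (2020) analyze random subspaces for convex problems built on a fixed data matrix. Our losses are non-convex and have no such matrix.

**Cutting planes and lower bounds.** Convex minimization takes $\tilde O(d^2)$ function values (Protasov, 1996; Lee et al., 2018). Inside a proximal point method, this gives $\tilde O(d^2n)$ for weakly convex losses. We follow Lee et al. in taking finite differences at a random point. Kerger (2026) and Zhang et al. (2026) prove near-quadratic lower bounds for a single convex problem, and the leaves of our hard instance follow their use of a maximum of hidden linear forms. The flat activations follow Carmon et al. (2020). Li and Pan (2026) settle the first-order complexity of weakly convex optimization in high dimension. To our knowledge, the product $d^2n$ was not previously known to be necessary.

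## 3 Scalar-Only Communication and Whitened Stationarity

### 3.1 Federated Learning with Loss Values

There are $M$ clients, and the goal is to minimize $F=\frac1M\sum_i f_i$ over $\mathbb R^d$. All parties hold the current model $x$ and share Gaussian randomness. The server specifies a point by its coefficients in the shared directions. Each client returns its loss there, and the server averages. We assume that the average is within $\nu$ of $F$. The error may be adversarial, so it covers rounding and bounded estimation error. We call one such value an *evaluation*.

### 3.2 The Stationarity Measure

Define the Moreau envelope and the proximal decrement by
$$F_\Lambda(x)=\min_z\Big\{F(z)+\tfrac\Lambda2\|z-x\|^2\Big\},\qquad \mathcal D(x)=2\big(F(x)-F_\lambda(x)\big).$$
We call $x$ **$\epsilon$-stationary** if $\lambda\mathcal D(x)\le\epsilon^2$.

This controls the measure used for HiSo. If $F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\frac12v^\top\Sigma v$ for all $v$, with $\Sigma\succeq0$, then
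$$\|\nabla F(x)\|^2_{(\Sigma+\lambda I)^{-1}}\le\mathcal D(x).$$
Equality holds for a convex quadratic with Hessian $\Sigma$.

It also controls the usual measure for weakly convex losses (Davis and Drusvyatskiy, 2019). If $F+\frac\lambda4\|\cdot\|^2$ is convex, the proximal objective is $\frac\lambda2$-strongly convex, so its minimizer $x^+$ satisfies
$$\lambda^2\|x-x^+\|^2\le2\lambda\mathcal D(x).\tag{1}$$
For differentiable $F$, the left side equals $\|\nabla F(x^+)\|^2$.

## 4 Cutting Planes on a Pool of Seeds (SeedCut)

Replacing $F$ by $(\lambda/\epsilon^2)F(\epsilon\,\cdot/\lambda)$, we describe the method with $\lambda=\epsilon=1$. Parameter values are given in Section 5.

### 4.1 Learning Curvature inside a Random Subspace

Each stage draws a matrix $U\in\mathbb R^{d\times K}$ with independent standard Gaussian entries and works with $\phi(y)=F(x+Uy)$. Curvature information is stored in a convex region of $\mathbb R^K$, which shrinks by cuts.

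Weak convexity does not justify these cuts directly. Since $\|Uv\|^2\approx d\|v\|^2$, it bounds the negative curvature of $\phi$ only by a multiple of $d$. We prove instead that, with high probability,
$$\phi(y+v)\ \gtrsim\ \phi(y)+\langle\gamma(y),v\rangle-\tilde O(\zeta)\big(|\langle y,v\rangle|+\|v\|^2\big).$$
The term $|\langle y,v\rangle|$ appears because a radial move changes the variance of $Uy$. It is of first order in $v$, so it affects finite differences. We confine its effect to one coordinate by aligning the first difference direction with $y$.

### 4.2 Putting the Method Together

Fix a $\varrho/2$-net $\mathcal C$ of the ball $B(0,2\sigma)\subset\mathbb R^K$ with at most $(3/\varrho)^K$ points. For each $c\in\mathcal C$, fix an orthonormal basis $e_1,\dots,e_K$ with $c=\|c\|e_1$, and put
$$\mathrm{Box}(c)=\Big\{c+h\textstyle\sum_i\iota_ie_i:\ \iota\in\{2,\dots,N+1\}^K\Big\}.$$
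Write $\hat\phi$ for evaluated values, and define
$$D_i^+=\frac{\hat\phi(y+he_i)-\hat\phi(y)}h,\qquad D_i^-=\frac{\hat\phi(y)-\hat\phi(y-he_i)}h,\qquad D=\sum_iD_i^+e_i.$$

**Algorithm 1 (SeedCut).** Start from $x=x_0$ and repeat the following stage.

1. Draw $U$, evaluate $\hat\phi(0)$, and set $\Omega=B(0,2\sigma)$.
2. Repeat $\lceil15K\ell\rceil$ times. Let $b$ be the centroid of $\Omega$ and $c$ a nearest net point. Run up to $\lceil8\log_2X\rceil$ rounds of the following form.
   - The server broadcasts $c$ and a uniform $y\in\mathrm{Box}(c)$. Clients return their losses at $y$ and at all $y\pm he_i$.
   - If $\hat\phi(y)\le\hat\phi(0)-\delta/4$, everyone sets $x\leftarrow x+Uy$ and a new stage begins.
   - Otherwise, if $\sum_i(D_i^+-D_i^-)\le40\kappa\sigma$, the server replaces $\Omega$ by $\Omega\cap\{y':\langle D,y'-b\rangle\le0\}$ and goes to the next repetition.

   If none of these rounds produces a move or a cut, return $x$.
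3. Return $x$.

## 5 Performance Analysis

### 5.1 Assumptions

The global loss $F$ is $C^2$ and satisfies $F(x_0)-F^\star\le\Delta$, where $F^\star=\inf F$. Let $a_1(x),\dots,a_d(x)$ be the eigenvalues of $\nabla^2F(x)$. The following conditions concern $F$ only.

**Assumption 1 (Weak convexity).** $a_i(x)\ge-\lambda/2$ for all $i$ and $x$.

**Assumption 2 (Pointwise whitening rank).** $\sum_i\frac{|a_i(x)|}{|a_i(x)|+\lambda}\le\zeta$ for all $x$, where $\zeta\ge1$.

**Assumption 3 (Gradient growth).** $\|\nabla F(x)-\nabla F(x')\|\le G+L\|x-x'\|$ for all $x,x'$.

Assumption 2 bounds the whitening rank of $\Sigma=|\nabla^2F(x)|$ under the ideal preconditioner $\Sigma+\lambda I$, chosen separately at each point. For example, it holds with $\zeta=2r$ if there are $r$ outliers of any size and the remaining eigenvalues have absolute sum at most $\lambda r$. Assumption 3 covers smooth losses ($G=0$) and Lipschitz losses ($L=0$).

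### 5.2 Convergence Results

For a failure probability $\beta$, put
$$X=(C_0+\zeta+n+G/\epsilon+L/\lambda+1/\beta)^2,\qquad \ell=\log X.$$
The parameters of SeedCut are
$$K_0=\lceil C_1(\zeta+\ell)\rceil,\quad J=\lceil3\log_2X\rceil,\quad K=JK_0,\quad \kappa=C_2K\ell^2,\quad \mu=C_3\kappa,$$
$$\delta=\frac{K_0}{32\mu},\quad \sigma=\sqrt{\delta/\mu},\quad \varrho=X^{-6},\quad N=\lceil X^6\rceil,\quad h=X^{-13}.$$
Here $C_1,C_2,C_3,C_0$ are sufficiently large absolute constants, chosen in that order.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, suppose $\nu\le X^{-16}\epsilon^2/\lambda$. With probability at least $1-\beta$, SeedCut returns an $\epsilon$-stationary point. It uses $O((\zeta+\ell)\,n\,\ell^6)$ rounds, each with $O((\zeta+\ell)\ell)$ scalars per client in each direction. The total number of evaluations is*
$$O\big((\zeta+\ell)^2\,n\,\ell^7\big).$$

**Theorem 2 (Lower bound).** *There are absolute constants $C,c>0$ with the following property. Let $n=\lambda\Delta/\epsilon^2\ge C$, let $C\log^2n\le\zeta\le d$, and let $\nu>0$ be arbitrary. Consider the losses satisfying Assumptions 1–3 with $L=0$ and $G=(\zeta n)^C\epsilon$. Suppose a randomized algorithm returns an $\epsilon$-stationary point with probability at least $1/2$, for every such loss and every $\nu$-accurate value oracle. Then its worst-case number of evaluations is at least*
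$$c\,\frac{\zeta^2\,n}{\log^5(\zeta n)}.$$

**Corollary 1 (Optimal rate).** *For the parameters of Theorem 2 and any $0<\nu\le X^{-16}\epsilon^2/\lambda$ with $\beta=1/2$, the minimax number of evaluations is $\tilde\Theta(\zeta^2\lambda\Delta/\epsilon^2)$.*

**Corollary 2 (No rank assumption).** *Assumption 2 always holds with $\zeta=d$. In the same regime, weakly convex optimization in $\mathbb R^d$ therefore takes $\tilde\Theta(d^2\lambda\Delta/\epsilon^2)$ evaluations.*

**Remarks about the well-approximated condition.** Take a convex quadratic and suppose $H=\nabla^2F+\lambda I$ is known. The step $x-\langle\nabla F(x),z\rangle z/(\zeta+2)$ with $z\sim\mathcal N(0,H^{-1})$ lowers the expected loss by at least $\mathcal D(x)/(2\zeta+4)$. This is the variance computation of Li et al. (2026), and it gives $O(\zeta n)$ evaluations. Theorem 2 shows that no rule for learning a preconditioner, diagonal or full, extends that rate to our class. It does not contradict the theorem for HiSo, which measures the gradient in the norm of whichever matrix was learned.

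## Appendix A Conclusion and Limitations

For weakly convex losses, pointwise Hessian spectra suffice for a scalar-only rate that is free of $d$ and logarithmic in $L$. The quadratic dependence on the whitening rank is optimal in the regime of Theorem 2.

**Limitations.** SeedCut needs upper bounds on the problem parameters, full participation and accurate values. We count communication and evaluations, not local sampling or the server's centroid computations. The constants and logarithmic factors are not optimized, and we report no experiments. The lower bound concerns methods that access the loss through its values. Its instances have bounded gradients, but their smoothness constants grow as $\nu\to0$. It does not cover $G=0$ with moderate $L$, where trace-norm bounds can be better.

## Appendix B Proof of Theorem 1

### B.1 Notations

We take $\lambda=\epsilon=1$ and translate the current model to $0$. The algorithm only makes moves that lower $F$ (see B.5), so $F(0)-F^\star\le n$. Put
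$$q=40K\ell,\qquad \Lambda_0=4\mu/K_0=1/(8\delta).$$
For large $C_0$, each of $K,\mu,\Lambda_0,1/\delta,1/\sigma$ is at most $X/100$. Also $\sigma\le1/4$, $q\sigma^2\le1$ and $14\zeta\ell\le q$.

The letter $C$ denotes absolute constants that do not depend on $C_0,\dots,C_3$. We write $\|Y\|_q$ for the $L^q$ norm of a random variable or of the length of a random vector, and $\|\cdot\|_*$ for the trace norm. The vectors $\xi,\xi',\xi_2$ are independent standard Gaussians.

We use four standard Gaussian tools: the Poincaré inequality, concentration of Lipschitz functions, integration by parts, and the Maurey–Pisier inequality $\mathbb Ee^{t(R-\mathbb ER)}\le\mathbb Ee^{\pi^2t^2\|\nabla R\|^2/8}$.

### B.2 Key Lemmas

**Lemma 1 (Envelopes).** *For $\Lambda\ge1$, the function $\psi=F_\Lambda/\Lambda$ is $C^2$ and*
$$\|\nabla^2\psi\|\le1,\qquad\|\nabla^2\psi\|_*\le3\zeta.\tag{2}$$
*The proximal point of $z+\nabla F(z)/\Lambda$ is $z$, and $\nabla F_\Lambda(z+\nabla F(z)/\Lambda)=\nabla F(z)$. Moreover,*
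$$\|\nabla F_\Lambda\|^2\le2\Lambda(F_\Lambda-F^\star),\qquad F-F_\Lambda\le\frac{\|\nabla F\|^2}{\Lambda},\qquad\|\nabla F\|\le G+(1+L)\|\nabla F_1\|.\tag{3}$$

*Proof.* By Assumption 1, the map $z\mapsto z+\nabla F(z)/\Lambda$ is a $C^1$ diffeomorphism whose inverse is the proximal map. Differentiating shows that $\nabla^2\psi$ has eigenvalues $a_i/(\Lambda+a_i)$, evaluated at the proximal point. For $a\ge-1/2$ we have $|a|/(\Lambda+a)\le\min\{1,3|a|/(1+|a|)\}$, which gives (2).

The first bound in (3) holds because $F_\Lambda$ is $\Lambda$-smooth and at least $F^\star$. The second follows from $F(z+v)\ge F(z)+\langle\nabla F(z),v\rangle-\frac14\|v\|^2$. The third is Assumption 3 applied to $z$ and its proximal point $z-\nabla F_1(z)$. ∎

**Lemma 2 (Gaussian increments).** *There is an absolute $c_0\in(0,1)$ such that the following holds for every $C^2$ function $\psi$ satisfying (2), every point $a$ and every $\tau>0$. Put*
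$$Y=\|\nabla\psi(a+\tau\xi)-\nabla\psi(a)\|/\tau,\qquad R=\psi(a+\tau\xi)-\psi(a)-\tau\langle\nabla\psi(a),\xi\rangle.$$
*Then*
$$|\mathbb ER|\le\tfrac32\zeta\tau^2,\qquad\mathbb Ee^{c_0Y^2}\le e^\zeta,\qquad\mathbb Ee^{c_0|R|/\tau^2}\le e^\zeta.$$

*Proof.* The first bound follows from $\frac d{dt}\mathbb E\psi(a+\sqrt t\xi)=\frac12\mathbb E\operatorname{Tr}\nabla^2\psi(a+\sqrt t\xi)$.

The function $e(a)=\mathbb E\psi(a+\tau\xi)-\psi(a)$ is thus 2-smooth and has oscillation at most $3\zeta\tau^2$. Hence $\|\nabla e\|^2\le12\zeta\tau^2$. Since $\|\nabla^2\psi\|_F^2\le3\zeta$, the Poincaré inequality bounds the total variance of $\nabla\psi(a+\tau\xi)$ by $3\zeta\tau^2$. So $\mathbb EY^2\le15\zeta$. As $Y$ is 1-Lipschitz in $\xi$, concentration gives $\mathbb Ee^{Y^2/8}\le e^{C\zeta}$.

Finally, $\|\nabla_\xi R\|=\tau^2Y$, so Maurey–Pisier gives $\mathbb Ee^{|R|/(4\tau^2)}\le e^{C\zeta}$. Jensen's inequality reduces both bounds to $e^\zeta$ once $c_0$ is small enough. ∎

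For fixed $\|y\|\le4\sigma$, Lemma 2 and (3) give $\|\nabla F_1(Uy)\|_{2q}\le C\sqrt n$ and $\|F_1(Uy)-F^\star\|_q\le Cn$. Applying (3) again yields
$$\|\nabla F(Uy)\|_{2q}\le X,\qquad\|\phi(y)-F^\star\|_q\le2X^2.\tag{4}$$

The next lemma applies Lemma 2 at a base point that depends on the Gaussian vector itself. We use the variational (PAC-Bayes) method of Catoni (2007), with a prior transported by the proximal map. The whitening rank controls the Jacobian of that map.

**Lemma 3 (Decoupling).** *Let $z=c+\tau\xi$, where $\tau\ge h$ and $c$ is independent of $(\xi,\xi_2)$. Put $g=\nabla F(z)$ and $w=z+g$, and suppose $\|g\|_{2q}\le X$. For $\alpha\in\mathbb R$ and $r\ge0$,*
$$\big\|F_1(w+\alpha\tau\xi+r\xi_2)-F_1(w+r\xi_2)-\alpha[F_1(w+\tau\xi)-F_1(w)]\big\|_q\le CqV,$$
*where $V=(1+\alpha^2)\tau^2+r^2$.*

*Proof.* Condition on $c$. Put $\eta=X^{-14}$ and $s^2=8\tau^2/c_0$. Write $\mathbb E'$ for expectation over $\xi'$ alone.

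*Step 1: the prior.* The map $P(a)=a-(1-\eta)\nabla F_1(a)$ satisfies $\nabla P\succeq\eta I$, so it is a diffeomorphism. Since $\log(1-(1-\eta)t)\ge t\log\eta$ for $t\in[0,1]$, (2) gives
$$\log\det\nabla P\ge-3\zeta\log(1/\eta)\ge-3q.$$
Let $\pi$ be the law of $P^{-1}(c+s\xi')$, and let $\mathrm{KL}(a)$ be the relative entropy of $\mathcal N(a,s^2I)$ with respect to $\pi$. Write $P(a+s\xi')-c=s\xi'+E$, where
$$E=P(a)-c-(1-\eta)\big[\nabla F_1(a+s\xi')-\nabla F_1(a)\big].$$
In the change-of-variables formula, the terms proportional to $d$ cancel:
$$\mathrm{KL}(a)=\frac{\mathbb E'\langle\xi',E\rangle}s+\frac{\mathbb E'\|E\|^2}{2s^2}-\mathbb E'\log\det\nabla P(a+s\xi').$$
The first term is at most $3\zeta$ by integration by parts. Bounding the second by Lemma 2 gives
$$\mathrm{KL}(a)\le\|P(a)-c\|^2/s^2+Cq.\tag{5}$$

Suppose $Y(a)\ge0$ depends on $(a,\xi,\xi_2)$ and satisfies $\mathbb Ee^{Y(a)}\le e^\zeta$ for each fixed $a$. The Donsker–Varadhan inequality gives, simultaneously for all $a$,
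$$\mathbb E'Y(a+s\xi')\le\mathrm{KL}(a)+\zeta+Z,\qquad Z=\log\int e^{Y-\zeta}d\pi,\qquad\mathbb Ee^Z\le1.\tag{6}$$
In particular, (6) holds at the random point $w_0=c+g$.

*Step 2: the entropy at $w_0$.* Put $\Xi(a)=\|\nabla F_1(a+\tau\xi)-\nabla F_1(a)\|$. Lemma 1 gives $g=\nabla F_1(w_0+\tau\xi)$. Therefore
$$\|P(w_0)-c\|=\|g-(1-\eta)\nabla F_1(w_0)\|\le\Xi(w_0)+\eta\|g\|.$$
By Lemma 2, $\Xi(w_0)\le Cs\sqrt\zeta+\mathbb E'\Xi(w_0+s\xi')$. Applying (6) to $Y=c_0\Xi^2/\tau^2$ gives
$$\Xi(w_0)^2\le Cs^2\zeta+(2\tau^2/c_0)\big(\mathrm{KL}(w_0)+\zeta+Z_1\big).$$
Insert this in (5). By the choice of $s$, the coefficient of $\mathrm{KL}(w_0)$ on the right is $1/2$. Since $\mathrm{KL}(w_0)$ is finite, we obtain
$$\mathrm{KL}(w_0)\le Z_1+Cq+\eta^2\|g\|^2/\tau^2.\tag{7}$$

*Step 3: the difference.* The quantity to be bounded is $\Theta(w_0)$, where
$$\Theta(a)=F_1(a+(1+\alpha)\tau\xi+r\xi_2)-F_1(a+\tau\xi+r\xi_2)-\alpha[F_1(a+2\tau\xi)-F_1(a+\tau\xi)].$$
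Expand the four terms around a fixed $a$. The constant and linear parts cancel. The four Gaussian variances, weighted by the absolute coefficients, sum to at most $6V$. Lemma 2 and Hölder's inequality therefore give $\mathbb Ee^{c_0|\Theta(a)|/(6V)}\le e^\zeta$.

The first bound of Lemma 2 gives $|\Theta(w_0)|\le\mathbb E'|\Theta(w_0+s\xi')|+C\zeta V$. By (6) and (7),
$$|\Theta(w_0)|\le CV\big(q+Z_1^++Z_2^++\eta^2\|g\|^2/\tau^2\big).$$
Now take $L^q$ norms over all the randomness, including $c$. We have $\|Z_i^+\|_q\le Cq$ and $\eta X/\tau\le1$, which proves the lemma. ∎

### B.3 Approximate Convexity Lemma

**Lemma 4.** *For each $y$ with $h\le\|y\|\le3\sigma$ there is a random vector $\gamma(y)$, depending on $U$, with the following property. For each fixed $v\in\mathbb R^K$, with probability at least $1-e^{-q}$,*
$$\phi(y+v)\ge\phi(y)+\langle\gamma(y),v\rangle-\kappa\big(|\langle y,v\rangle|+\|v\|^2+h^2\big).\tag{8}$$

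*Proof.* Put $z=Uy$, $g=\nabla F(z)$, $w=z+g$ and $k(t)=F_1(w+tz)-F_1(w)$. Write $v=\alpha y+v_\perp$ with $v_\perp\perp y$, and let $r=\|v_\perp\|$. Then $Uv_\perp=r\xi_2$ is independent of $z$. Define $\gamma(y)$ by
$$\langle\gamma(y),v\rangle=\alpha k(1)+\langle g,Uv_\perp\rangle.$$
By the definition of the envelope, $F(z')\ge F_1(z'+g)-\frac12\|g\|^2$ for every $z'$. Equality holds at $z'=z$ by Lemma 1. Hence
$$\phi(y+v)-\phi(y)\ge F_1(w+\alpha z+r\xi_2)-F_1(w).\tag{9}$$

Let $h^2/\|y\|^2\le t\le1$. On an enlarged probability space, write $z=c+\tau\xi$ with independent Gaussian summands and $\tau^2=t\|y\|^2$. Given $z$, the vector $\tau\xi$ has law $\mathcal N(tz,(1-t)\tau^2I)$.

Apply Lemma 3 with a coefficient $\alpha'$, as (4) permits, and take conditional expectation given $(z,\xi_2)$. This contracts the $L^q$ norm and leaves $w$ fixed. By the first bound of Lemma 2, it replaces $\tau\xi$ by $tz$ at a cost of at most $C\zeta(1+\alpha'^2)\tau^2$. Thus
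$$\big\|F_1(w+\alpha'tz+r\xi_2)-F_1(w+r\xi_2)-\alpha'k(t)\big\|_q\le Cq\big((1+\alpha'^2)\,t\|y\|^2+r^2\big).\tag{10}$$

Taking $r=0$ and $\alpha'=1/2$ gives $\|k(t/2)/(t/2)-k(t)/t\|_q\le Cq\|y\|^2$. There are at most $C\ell$ admissible dyadic values of $t$. Telescoping, each of them satisfies
$$\|k(t)/t-k(1)\|_q\le Cq\ell\|y\|^2.\tag{11}$$

Now let $t\le1$ be the smallest power of two that is at least $\min\{1,\max\{|\alpha|,h^2/\|y\|^2\}\}$, and let $\alpha'=\alpha/t$. Then
$$(1+\alpha'^2)\,t\|y\|^2\le4\big(|\alpha|\|y\|^2+\alpha^2\|y\|^2+h^2\big).$$
Lemma 2, applied given $z$, also yields $\|F_1(w+r\xi_2)-F_1(w)-\langle g,r\xi_2\rangle\|_q\le Cqr^2$.

Combine this with (10) and with $|\alpha|$ times (11). Since $|\alpha|\|y\|^2=|\langle y,v\rangle|$ and $\alpha^2\|y\|^2+r^2=\|v\|^2$, the right side of (9) differs from $\langle\gamma(y),v\rangle$ by at most $Cq\ell(|\langle y,v\rangle|+\|v\|^2+h^2)$ in $L^q$. Markov's inequality gives (8) when $C_2$ is large. ∎

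### B.4 Descent Lemma

**Lemma 5.** *If $\mathcal D(0)>1$, then with probability at least $1-X^{-5}$ there is a point $y^*\in h\mathbb Z^K$ with*
$$\phi(y^*)+\mu\|y^*\|^2\le\phi(0)-\delta.\tag{12}$$

*Proof.* Let $p$ be the proximal point of $0$ for $F_1$, and put $\theta=1/(2\Lambda_0)$. Test $F_{\Lambda_0}(0)$ at $\theta p$. Convexity of $F+\frac14\|\cdot\|^2$ gives
$$F_{\Lambda_0}(0)\le(1-\theta)F(0)+\theta F_1(0)\le F(0)-2\delta.\tag{13}$$

We pass from this envelope to $F$ by doubling its parameter $J$ times, spending one fresh block of directions on each doubling. Split $U$ into blocks $U_0,\dots,U_{J-1}$ of $K_0$ columns. Put $\Lambda_j=2^j\Lambda_0\le X^4$ and $z_0=0$. We construct $y_j\in h\mathbb Z^{K_0}$ and $z_{j+1}=z_j+U_jy_j$ such that
$$F_{\Lambda_{j+1}}(z_{j+1})+\mu\|y_j\|^2\le F_{\Lambda_j}(z_j)+X^{-5}.\tag{14}$$
Inductively, all these envelope values are at most $F^\star+2n$.

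Write $\Lambda=\Lambda_j$ and $g=\nabla F_\Lambda(z_j)$. If $g=0$, take $y_j=0$. Otherwise put $\bar z=z_j-g/(2\Lambda)$. The proximal point of $\bar z$ for $F_{2\Lambda}$ equals that of $z_j$ for $F_\Lambda$. Hence
$$\nabla F_{2\Lambda}(\bar z)=g,\qquad F_{2\Lambda}(\bar z)=F_\Lambda(z_j)-\|g\|^2/(4\Lambda).$$
Let $\hat g=g/\|g\|$, $\omega=U_j^\top\hat g$ and $a=-\|g\|\,\omega/(2\Lambda\|\omega\|^2)$. Obtain $y_j$ by rounding each coordinate of $a$ toward zero. Then
$$z_{j+1}=\bar z+\|y_j\|\xi_\perp+\theta_j\hat g,\qquad|\theta_j|\le h\sqrt{K_0}\,\|\omega\|,$$
where, given $\omega$ and the past, $\xi_\perp$ is standard Gaussian in $\hat g^\perp$.

The restriction of $F_{2\Lambda}/(2\Lambda)$ to $\bar z+\hat g^\perp$ satisfies (2) and has zero gradient at $\bar z$. Apply Lemma 2 to it, and apply chi-square concentration to $\omega$. For large $C_1$, with probability at least $1-2X^{-7}$ we have $K_0/2\le\|\omega\|^2\le4K_0$ and
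$$F_{2\Lambda}(\bar z+\|y_j\|\xi_\perp)\le F_{2\Lambda}(\bar z)+\tfrac14\Lambda K_0\|a\|^2.$$
Since $\|g\|^2/(4\Lambda)=\Lambda\|\omega\|^2\|a\|^2$, the right side is at most
$$F_\Lambda(z_j)-\tfrac14\Lambda K_0\|a\|^2\le F_\Lambda(z_j)-\mu\|y_j\|^2.$$
By smoothness and (3), the remaining displacement $\theta_j\hat g$ costs at most $|\theta_j|\sqrt{8\Lambda n}+\Lambda\theta_j^2\le X^{-5}$. This proves (14).

At the end, $F_1(z_J)\le F_{\Lambda_J}(z_J)\le F^\star+2n$. So (3) gives $\|\nabla F(z_J)\|\le X$ and
$$F(z_J)\le F_{\Lambda_J}(z_J)+X^2/\Lambda_J\le F_{\Lambda_J}(z_J)+\delta/2.$$
Sum (14), use (13), and take $y^*=(y_0,\dots,y_{J-1})$. ∎

### B.5 Convergence Proof

Every move lowers $F$ by at least $\delta/4-2\nu\ge\delta/8$. There are therefore at most $8n/\delta+1=O(n\ell^3)$ stages, and at most $X$. Each stage has $O(K\ell^2)$ rounds of $2K+1$ evaluations, which gives the stated counts.

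It remains to show that a stage with $\mathcal D(0)>1$ ends in a move with probability at least $1-3X^{-5}$. A union bound over the stages then proves the theorem.

**A good event.** Let $\mathcal Y$ be the union of the boxes, with their indices extended to $\{1,\dots,N+2\}^K$. Then $|\mathcal Y|\le X^{13K}$. Each point of $\mathcal Y$ has norm in $[h,3\sigma]$ and lies within $\varrho/2$ of its net point.

We require (8) for all $y\in\mathcal Y$ and all $y+v$ of the following three kinds:

- points of $\mathcal Y$;
- points of $h\mathbb Z^K\cap B(0,\sqrt n)$;
- points obtained by adding $\pm\sigma$ to one coordinate of $y$.

At points of the third kind we also require $\phi-F^\star\le6X^2$. There are at most $X^{28K}$ conditions, and $e^{-q}=X^{-40K}$. By Lemma 4 and (4), they all hold with probability at least $1-X^{-5}$.

Fix a matrix $U$ for which these conditions and Lemma 5 hold. Points of the third kind give $\|\gamma(y)\|\le7\sqrt KX^2/\sigma\le X^4$ on $\mathcal Y$. By (12), both $y^*$ and $0$ are points of the second kind.

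**Finite differences.** Work in the basis attached to $c$. On the extended box, $|\langle y,e_1\rangle|\le3\sigma$ and $|\langle y,e_i\rangle|\le\varrho$ for $i\ge2$. Put
$$\varepsilon_1=\kappa(3\sigma+2h)+2\nu/h,\qquad\varepsilon_i=\kappa(\varrho+2h)+2\nu/h\quad(i\ge2).$$
Then $\sum_i\varepsilon_i\le4\kappa\sigma$. Applying (8) to neighboring points in both directions gives
$$D_i^--\varepsilon_i\le\gamma_i(y)\le D_i^++\varepsilon_i,\qquad D_i^+\le\gamma_i(y+he_i)+\varepsilon_i,\qquad D_i^-\ge\gamma_i(y-he_i)-\varepsilon_i.$$
It follows that
$$\chi(y)=\sum_i\big[\gamma_i(y+he_i)-\gamma_i(y-he_i)+4\varepsilon_i\big]$$
is nonnegative and at least $\sum_i(D_i^+-D_i^-)$, whatever the oracle errors are.

Averaging over the box telescopes in each coordinate, so $\mathbb E\chi\le4KX^4/N+16\kappa\sigma\le17\kappa\sigma$. Each round therefore passes the test with probability at least $1/2$. The probability that some repetition exhausts its rounds is at most $X^{-5}$. Whenever the test passes,
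$$\|D-\gamma(y)\|\le\sum_i(D_i^+-D_i^-+3\varepsilon_i)\le52\kappa\sigma.\tag{15}$$

**Validity of the cuts.** For $y'\in\{0,y^*\}$, (8) gives
$$\langle\gamma(y),y'-y\rangle\le\phi(y')-\phi(y)+3\kappa\|y'\|^2+C\kappa\sigma^2.$$
Put $t=\min\{1,\sigma/\|y^*\|\}$ and $\bar y=ty^*$. Average the two inequalities with weights $1-t$ and $t$. Using (12), (15) and $\mu\ge6\kappa$, we get
$$\langle D,\bar y-y\rangle\le\phi(0)-\phi(y)-t\big(\delta+\tfrac\mu2\|y^*\|^2\big)+C\kappa\sigma^2.$$
The subtracted term is at least $\min\{\delta,\sigma\sqrt{2\mu\delta}\}=\delta$. For large $C_3$, the last term equals $C\delta/C_3\le\delta/4$.

If the round made no move, then $\phi(0)-\phi(y)\le3\delta/8$, and hence $\langle D,\bar y-y\rangle\le-3\delta/8$. Since $\|D\|\le2X^4$ and $\|y-b\|\le\varrho$, every $y'\in B(\bar y,\varrho)$ satisfies
$$\langle D,y'-b\rangle\le-3\delta/8+4X^4\varrho<0.$$
Thus $D\ne0$, and the ball $B(\bar y,\varrho)\subset B(0,2\sigma)$ survives every cut.

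By Grünbaum's theorem (1960), a half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. After $15K\ell$ cuts, the remaining fraction would be less than $(\varrho/2\sigma)^K$. This is impossible, so the stage makes a move. ∎

## Appendix C Proof of Theorem 2

The symbols introduced in this appendix are local to it. The hard loss contains a sequence of independent convex problems, each costing $\tilde\Omega(\zeta^2)$ evaluations. They all share one block of coordinates. A tree of hidden vectors switches off the problems that have been solved, using only logarithmically many further blocks.

### C.1 The Hard Instance

Fix the absolute constants
$$b=625,\qquad W=6b,\qquad T=7b,\qquad R=8T(2W+1).$$
Let $J$ be the largest integer with $288R^2(J+1)b^J\le n$. Put
$$n_0=b^J,\qquad p=\lfloor\zeta/(J+1)\rfloor,\qquad m=\lfloor c_1p/\log(n_0p)\rfloor,$$
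where $c_1$ is a small absolute constant. By taking $C$ large in Theorem 2, we may assume that $J\ge1$ and that $p/\log(n_0p)$ exceeds any given constant.

The variable is $x=(x^{(0)},\dots,x^{(J)})\in(\mathbb R^p)^{J+1}$, and the starting point is $0$. Write $y_j=b^{-j/2}x^{(j)}$ and $|y|=\max_j\|y_j\|$.

A *node* of level $j$ is a $b$-adic interval $P\subseteq\{1,\dots,n_0\}$ of size $s_P=b^j$. Let $e_P$ be its last element. We identify the leaf $\{k\}$ with $k$. Give each node $m_P$ independent *rows* $a_{P,i}\sim\mathcal N(0,I/p)$, with $m_P=m$ for leaves and $m_P=1$ otherwise. Define
$$S_P=m_P^{-1/2}\sum_ia_{P,i},\qquad\tau_P=\sqrt{m_P}\,\min_i\langle a_{P,i},y_j\rangle,\qquad q_P=\sqrt{s_P}\,(\tau_P-1)_+.$$
The hard function is $\Phi=\max\{\Phi_\infty,\max_P\Phi_P\}$, where
$$\Phi_P=-e_P-s_P(2+\tau_P)-\sum_{I\supsetneq P}q_I^2,\qquad\Phi_\infty=8n_0\sqrt m\,(|y|-R)_+-n_0.$$

Let $\mathcal G$ be the event that $\|a_{P,i}\|^2\le2$ and $\|S_P\|\le2$ for all nodes and rows, and that for all $P,P'$ of equal level and all $i$,
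$$\big|\sqrt{m_P}\langle a_{P,i},S_{P'}\rangle-\mathbf 1_{P=P'}\big|\le\frac1{2T(2W+1)}.\tag{16}$$
Given $a_{P,i}$, the cross terms in (16) sum to a centered Gaussian of variance at most $\|a_{P,i}\|^2m/p$. A union bound therefore gives $\Pr(\mathcal G)\ge0.99$.

On $\mathcal G$, the function $\Phi$ has the following properties.

- $\Phi+2\|x\|^2$ is convex. Indeed, $-\tau_P$ is convex, and the terms $q_I^2=(\langle a_{I,1},x^{(j)}\rangle-\sqrt{s_I})_+^2$ of one piece use distinct blocks and have curvature at most 4.
- Only $\Phi_\infty$ is active when $|y|\ge2R$, because $\Phi_P\le2n_0\sqrt m\,|y|$.
- Consequently $\Phi$ is Lipschitz, with a constant polynomial in $n_0m$.
- $\Phi\ge-n_0$ and $\Phi(0)\le-3$.

### C.2 No Early Stationary Points

**Lemma 6.** *On $\mathcal G$, at every point with $\Phi>-n_0$ there is a direction of norm at most $3R\sqrt{J+1}$ along which the one-sided derivative of $\Phi$ is at most $-1$.*

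*Proof.* If $|y|\ge2R$, take $\dot x^{(j)}=-y_j/|y|$. Then $\dot\Phi\le-8\sqrt{n_0m}$.

Now suppose $|y|<2R$. Put $h=-\Phi(x)<n_0$ and $\bar h=\max\{h,0\}$. Call a node *current* if $|e_P-\bar h|\le Ws_P$. The root is current, the parent of a current node is current, and each level has at most $2W+1$ current nodes.

Let $y_j^*=2T\sum S_P$, where the sum runs over the current nodes of level $j$. Then $\|y_j^*\|\le R/2$. By (16), the scores $\tau_P^*$ at $y^*$ satisfy $\tau_P^*\ge T$ for current nodes and $\tau_P^*\ge-1$ for all nodes.

Take the direction $\dot x^{(j)}=y_j^*-y_j$, which has the required norm. We show that every active piece decreases at rate at least 1. If $\Phi_\infty$ is active, then $|y|>R$ and $\dot\Phi_\infty\le-4R\sqrt{n_0m}$.

Let $\Phi_P$ be active. Concavity of $\tau_P$ gives
$$-\dot\Phi_P\ge\sqrt{s_P}(\tau_P^*-\tau_P)+2\sum_{I\supsetneq P}q_I(\tau_I^*-\tau_I),\tag{17}$$
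and activity means that
$$h-e_P=s_P(2+\tau_P)+\sum_{I\supsetneq P}q_I^2.\tag{18}$$
For any ancestor $I$, we have $\Phi_I\le\Phi_P$. Combining this with $e_I-e_P\le s_I$ and $s_I\tau_I\le s_I+\sqrt{s_I}\,q_I\le\frac32s_I+\frac12q_I^2$ yields
$$s_P(2+\tau_P)+\sum_{P\subsetneq I'\subsetneq I}q_{I'}^2+\tfrac12q_I^2\le5s_I.\tag{19}$$

Put $\upsilon=s_P\max\{-\tau_P,0\}$. Call an ancestor *heavy* if $q_I^2>25s_I$, and *light* otherwise. We bound the summands of (17) as follows.

- For a heavy $I$, (19) gives $q_I^2\le4\upsilon$. Its contribution is at least $-3q_I^2/\sqrt{s_I}\ge-12\upsilon/\sqrt{s_I}$. Since $\sqrt b=25$, heavy ancestors contribute at least $-\upsilon/(2\sqrt{s_P})$ in total.
- A light $I$ has $\tau_I\le6$. It contributes at least $Tq_I$ if it is current, and at least $-70\sqrt{s_I}$ otherwise.

Let $Q$ be the largest non-current node containing $P$, and put $s=s_Q$. If $P$ is current, put $s=0$. Then
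$$-\dot\Phi_P\ge\sqrt{s_P}\,(\tau_P^*-\tau_P^+)+\frac{\upsilon}{2\sqrt{s_P}}+T\sum_{I\text{ current, light}}q_I-73\sqrt s.\tag{20}$$

*Case 1: $P$ is current.* By (18), $\tau_P\le W$. So (20) is at least $T-W\ge1$.

*Case 2: $P$ is not current and $\upsilon\ge bs$.* Then $\tau_P^+=0$ and $s_P\le s$. So (20) is at least $(b/2-74)\sqrt s\ge1$.

*Case 3: $P$ is not current and $\upsilon<bs$.* Current ancestors have size at least $bs$, so none of them is heavy. By (18), $e_Q-\bar h\le s+\upsilon<Ws$. As $Q$ is not current, it follows that $h=\bar h>e_Q+Ws$.

Subtract (19), applied to the parent of $Q$, from (18). This gives
$$\sum_{I\supsetneq Q}q_I^2\ge(W-5b)s\ge s,$$
so the sum in (20) is at least $\sqrt s$. Applying (19) to the parent of $P$ gives $\tau_P\le5b$. Hence (20) is at least $(T-5b-74)\sqrt s\ge1$. ∎

### C.3 Information Lemma

Let $A$ collect the $n_0m$ leaf rows. A *max-query* specifies a vector $u$ and real numbers $c_0$ and $c_{k,i}$. It reveals the value of
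$$\max\Big\{c_0,\ \max_{k,i}\big(c_{k,i}+\langle a_{k,i},u\rangle\big)\Big\}$$
and the label of the first maximizer. There are $B=n_0m+1$ possible labels.

**Lemma 7.** *The transcript $\Pi$ of $N'$ adaptive max-queries satisfies*
$$\sum_k\mathbb E\big\|\mathbb E[S_k\mid\Pi]\big\|^2\le\frac{4N'\log(2B)}{mp}.$$

*Proof.* We may assume that the queries are chosen deterministically. For each label sequence $\mathbf l$, consider the *forced* run that returns the value of term $l_t$ at step $t$, whether or not it is maximal. Call its transcript $\Pi_{\mathbf l}$.

This run makes at most $N'$ adaptive linear measurements, each of a single row. Write $A=A^\parallel+A^\perp$, where $A^\parallel$ is the projection onto the span of the measurements. Given $\Pi_{\mathbf l}$, the part $A^\parallel$ is known, and $A^\perp$ is Gaussian on the orthogonal complement with independent rows. Moreover, $p\|A^\parallel\|_F^2$ is a sum of at most $N'$ squares of conditionally standard Gaussians. Thus $\mathbb Ee^{p\|A^\parallel\|_F^2/4}\le2^{N'/2}$.

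Let $E_{\mathbf l}$ be the event that the true labels are $\mathbf l$. On this event, the true and forced runs agree. Given $\Pi_{\mathbf l}$, it is an intersection of inequalities that each involve at most one row. The rows are therefore conditionally independent given $\Pi$.

Put $\pi_{\mathbf l}=\Pr(E_{\mathbf l}\mid\Pi_{\mathbf l})$. Conditioning a standard Gaussian on an event of probability $\pi$ moves its mean by at most $\sqrt{2\log(1/\pi)}$. So on $E_{\mathbf l}$,
$$p\,\|\mathbb E[A\mid\Pi]\|_F^2\le p\,\|A^\parallel\|_F^2+2\log(1/\pi_{\mathbf l}).$$
Summing over label sequences gives
$$\mathbb Ee^{p\|\mathbb E[A\mid\Pi]\|_F^2/4}\le\sum_{\mathbf l}\mathbb E\big[\pi_{\mathbf l}^{1/2}e^{p\|A^\parallel\|_F^2/4}\big]\le(2B)^{N'}.$$
By Jensen's inequality, $\mathbb E\|\mathbb E[A\mid\Pi]\|_F^2\le4N'\log(2B)/p$.

Finally, the rows are centered and independent, and they remain independent given $\Pi$. Their variances therefore add both before and after conditioning. The law of total variance gives
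$$\mathbb E\|\mathbb E[S_k\mid\Pi]\|^2=\frac1m\sum_i\mathbb E\|\mathbb E[a_{k,i}\mid\Pi]\|^2.$$
Summing over $k$ completes the proof. ∎

### C.4 Completing the Proof

**An admissible loss.** Take $\lambda=8$ and $\epsilon_0=1/(6R\sqrt{J+1})$. On $\mathcal G$, mollify $\Phi$ to obtain a smooth $F$ with $\|F-\Phi\|_\infty\le\min\{\nu,\epsilon_0^2/64\}$. Returning $\Phi$ is then a $\nu$-accurate oracle for $F$.

Mollification preserves weak convexity and the Lipschitz constant. Assumption 2 holds because $F$ depends on at most $\zeta$ coordinates; the other coordinates of $\mathbb R^d$ are unused. The initial gap is at most $n_0$, and $8n_0/\epsilon_0^2\le n$. Rescaling the argument and the value gives the parameters of the theorem, including a gradient bound polynomial in $\zeta n$. Since $\nu>0$ is arbitrary, its rescaling is immaterial.

Suppose $x$ is $\epsilon_0$-stationary for $F$. Then $\lambda\mathcal D(x)\le\frac32\epsilon_0^2$ for $\Phi$. By (1), the proximal point $x^+$ for $\Phi$ satisfies $\lambda\|x-x^+\|<2\epsilon_0$. Optimality of $x^+$ rules out the direction in Lemma 6, so $\Phi(x^+)=-n_0$. Consequently
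$$\Phi(x)\le-n_0+1.\tag{21}$$

Suppose now that an algorithm succeeds using $N\le c_2n_0mp/\log(2B)$ evaluations, where $c_2$ is a small constant. Treat its output as one further query.

**A simulated oracle.** Keep a counter $k$, initially 1. Call a non-leaf node $I$ *closed* if $e_I\ge k$. Let $\Phi^{(k)}$ be $\Phi$ with the piece $\Phi_I$ and all terms $q_I^2$ deleted for every closed $I$.

On a query with $|y|\ge2R$, return $\Phi_\infty$. On any other query, increase $k$ while $\Phi^{(k)}(x)<-k-3$, and then return $\Phi^{(k)}(x)$. Since $\Phi^{(k)}\ge-n_0$, the counter stays below $n_0$.

While $I$ is closed, the simulation does not use $a_{I,1}$. The queries made during that time are those of the run with $a_{I,1}$ replaced by zero, and these are independent of $a_{I,1}$. So, except with probability
$$2(N+1)\,n_0\,e^{-p/(8R^2)}\le0.01,$$
we have $|\tau_I|\le1$ at every query with $|y|<2R$ and for every closed $I$.

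In that case the deleted terms $q_I^2$ vanish, and the deleted pieces satisfy $\Phi_I\le-k-b<-k-3$. On $\mathcal G$, the simulated and true answers then coincide. By (21), the final counter is at least $n_0-4$ with probability at least
$$\tfrac12\cdot0.99-0.01>0.48.\tag{22}$$

**Counting solved leaves.** Condition on the non-leaf rows and on the algorithm's randomness. Each computation of $\Phi^{(k)}$ is then a max-query. There are at most $N'=N+1+n_0$ of them, and we pad the run to exactly this length.

All ancestors of leaf $k$ are closed while the counter equals $k$. The piece of that leaf is therefore $-k-2-\tau_k$, and the counter can pass $k$ only at a query with $\tau_k>1$. At that query,
$$\langle S_k,y_0\rangle\ge\tau_k>1,\qquad\|y_0\|\le2R.$$
Both the increment and the vector $y_0$ are determined by $\Pi$. Hence $\|\mathbb E[S_k\mid\Pi]\|\ge1/(2R)$ for every leaf that the counter has passed.

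By Lemma 7, the expected number of increments is at most
$$\frac{16R^2N'\log(2B)}{mp}\le\frac{n_0}{20},$$
provided $c_2$ is small and $p/\log(n_0p)$ is large. By Markov's inequality, the counter reaches $n_0-4$ with probability at most $0.1$. This contradicts (22).

We conclude that $N>c_2n_0mp/\log(2B)$. Since $n_0\gtrsim n/\log n$, $p\gtrsim\zeta/\log n$ and $m\gtrsim p/\log(\zeta n)$, this is at least $c\,\zeta^2n/\log^5(\zeta n)$. ∎
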